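# Noise Amplification in Multi-Observation Inverse Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relative error in a single entropic transport plan changes the recovered cost by at most a proportional amount, whatever the marginals and the number $n$ of locations. We ask whether this remains true for the multi-observation estimator of Bao, Li and Sun, which fits one cost to $K$ plans. For every true cost, regularization parameter and noise level, the worst-case amplification of the noise is $\Theta(n)$ when $K=2$ and $e^{\Theta(n)}$ for each fixed $K\ge3$. As $K$ grows, its logarithm is $n\min\{K,n\}^{1+o(1)}$. The exponential lower bounds need only one perturbed entry, and they also hold for independent log-normal noise. We further show that the condition number is at most $\frac12\rho^{-1/2}$, where $\rho$ is the smallest entry of the plans, and that this is sharp up to a factor $O(\log^2(1/\rho))$, even for the zero cost.

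## 1. Introduction

Optimal transport turns a cost and two marginals into a coupling. Inverse optimal transport (IOT) starts from an observed coupling and asks for the cost behind it. It has been used to study migration [19] and matching markets [11, 16]. Couplings in these applications are measured with error, so one needs to know how this error propagates to the cost.

For one entropic plan, the answer is well understood. The plan determines the cost up to row and column shifts [7]. Bao, Li and Yang [3, Proposition 4 and Remark 3] prove $\|\hat C-\tilde C\|_\infty\le2\gamma\|\log\hat X-\log\tilde X\|_\infty$ for nonnegative symmetric costs with zero diagonal. This constant involves neither the dimension nor the marginals. For parametric costs, Dong et al. [10] give Lipschitz bounds that depend on the smallest entry of the plan. Identifiability and stability without regularization are studied in [14, 17]. Recently, Bao, Li and Sun [2] introduced Multi-Observation Inverse Optimal Transport (M-IOT), which fits a common cost to several plans. In their experiments with multiplicative noise, it beats both a single observation and the average of separately recovered costs.

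To our knowledge, no counterpart of the bound in [3] is known for M-IOT. This leads to the question of this paper. *If every observation, taken alone, gives the true cost within $\varepsilon$, how far from the true cost can the pooled estimate be?*

Let $\Lambda_K(C,\varepsilon)$ be the worst ratio of error to noise over all marginals, for a fixed true cost $C$. The corresponding ratio is $1$ for a single observation and for the average of separate estimates. We first prove upper bounds that are free of the marginals. We then prove lower bounds that hold for every $C$, $\gamma$ and $\varepsilon$. Together they give (Theorems 5.2 and 5.5)
$$
n-\tfrac32\le\Lambda_2\le2n,\qquad
\tfrac14\exp\!\big(nk\,e^{-c\sqrt{\log k}}\big)\le\Lambda_K\le\min\big\{4^{Kn},(2n)^{n^2/2}\big\},
$$
where $K\ge3$, $n\ge7$, $k=\min\{K,n-1\}$ and $c$ is an absolute constant. Thus the third observation changes the growth from linear to exponential, and further observations increase the exponent. Finally, we find the optimal power of the smallest plan entry in a bound for the condition number (Theorem 6.1).

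The M-IOT objective is the negative Poisson log-likelihood of the model of no three-factor interaction. Its existence theory is treated in [12], and the asymptotics of related three-way gravity models in [21]. The matrix of this model is known to have very large integer relations [6, 8, 15], which is the closest earlier indication of our results. Those relations do not by themselves bound $\Lambda_K$ from below. Once $C$ is fixed, the $Kn^2$ weights in the fit are controlled by fewer than $2Kn$ marginal parameters, so one cannot select an arbitrary ill-conditioned subsystem. Our main construction produces such subsystems from the marginals alone. It draws on the boundedness of weighted projections [5, 9, 18], the idea of layered least squares [20], and chains of cliques built from Behrend sets [1, 4, 13].

## 2. Notations and Preliminaries

Locations are indexed by $0,\dots,n-1$ with $n\ge2$, and observations by $l\in[K]=\{1,\dots,K\}$. We call $(i,j)$ a *cell* and $q=(l,i,j)$ a *triple*. The product $\odot$ and the functions $\exp$ and $\log$ act entrywise, and $\|\cdot\|_\infty$ is the largest absolute entry. The Fibonacci numbers are $F_0=0$, $F_1=1$, $F_{s+1}=F_s+F_{s-1}$.

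Write $(f\oplus g)_{ij}=f_i+g_j$, and let $\mathcal V$ be the space of all such matrices. For $\gamma>0$, a positive matrix $X$ of total mass one is the entropic optimal plan for the cost $C$ and its own marginals exactly when $\gamma\log X+C\in\mathcal V$. Costs are therefore identifiable only modulo $\mathcal V$. We measure them through cross differences:
$$
\Delta[i,i';j,j'](D)=D_{ij}-D_{ij'}-D_{i'j}+D_{i'j'},\qquad
|D|_\diamond=\tfrac14\max_{i,i',j,j'}\big|\Delta[i,i';j,j'](D)\big|.
$$
The distance from $D$ to $\mathcal V$ in $\|\cdot\|_\infty$ lies between $|D|_\diamond$ and $4|D|_\diamond$.

For $h=(x,y,D)$ with $x^l,y^l\in\mathbb R^n$ and $D\in\mathbb R^{n\times n}$, define, as in [2],
$$
(Ah)_{lij}=x^l_i+y^l_j-D_{ij}.
$$
Each slice $(Ah)^l$ has the same cross differences as $-D$, so $Ah$ determines $D$ modulo $\mathcal V$. The array $Ah$ is unchanged by the transformations
$$
x^l_i\mapsto x^l_i+f_i+\theta_l,\qquad y^l_j\mapsto y^l_j+g_j-\theta_l,\qquad D\mapsto D+f\oplus g. \tag{2.1}
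$$

We use the following theorem of Dikin [9] and of Ben-Tal and Teboulle [5]. It is usually stated for full column rank, and the general case follows by deleting dependent columns.

**Lemma 2.1.** *Let $M$ be a real matrix and $W$ a vector of positive weights, and suppose $M^\top(W\odot(Mh-E))=0$. Then $Mh$ is a convex combination of the vectors $Mh^B$. Here $B$ ranges over the index sets of maximal linearly independent families of rows of $M$, and $h^B$ solves $(Mh^B)_q=E_q$ for all $q\in B$.*

## 3. Problem Formulation

In this section, we define the quantities to be estimated and reduce the nonlinear estimator to a weighted least-squares problem.

### 3.1. The Noise Model and the Amplification Factor

Fix $\gamma>0$ and a true cost $C$. A *design* for $C$ is a tuple $X=(X^1,\dots,X^K)$ of entropic optimal plans for $C$ with arbitrary positive marginals. Thus $\gamma\log X=Az^0$ for some $z^0=(u,v,C)$. The observations are
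$$
\hat X=X\odot\exp(E/\gamma),\qquad E\in\mathbb R^{K\times n\times n}. \tag{3.1}
$$
With independent Gaussian entries in $E$, this is the noise model of the synthetic experiments in [2]. It also describes exact observations of slightly different costs, because $\hat X^l$ is proportional to an optimal plan for $C-E^l$.

The M-IOT estimator with an unconstrained cost minimizes
$$
J(z)=\gamma\langle\exp(Az/\gamma),\mathbf 1\rangle-\langle\hat X,Az\rangle .
$$
A minimizer $z^*=(u^*,v^*,C^*)$ exists, and $Az^*$ is unique [2, Section 4]. Hence the error $D(X,E)=C^*-C$ is well defined modulo $\mathcal V$. We define the *amplification factor* and the *condition number* by
$$
\Lambda_K(C,\varepsilon)=\sup_{X}\ \sup_{\|E\|_\infty\le\varepsilon}\frac{|D(X,E)|_\diamond}{\varepsilon},
\qquad
\kappa(X)=\limsup_{E\to0}\frac{|D(X,E)|_\diamond}{\|E\|_\infty},
$$
where $X$ ranges over the designs for $C$ with $K$ plans.

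Observation $l$ alone returns $C-E^l$ modulo $\mathcal V$. Therefore $\Lambda_1=1$, and the average of the $K$ separate estimates always has error at most $\|E\|_\infty$.

### 3.2. An Exact Least-Squares Reformulation

The next identity involves no linearization.

**Proposition 3.1.** *Let $h=z^*-z^0$ and $r=Ah-E$. There are weights $W_q>0$ such that*
$$
A^\top(W\odot r)=0. \tag{3.2}
$$
*Moreover, the following hold.*

1. *$\|r\|_\infty\le c_{n,K}\|E\|_\infty$, where $c_{n,K}$ depends only on $n$ and $K$.*
2. *For fixed $E$ and $\gamma$, the ratios $W_q/X_q$ lie between positive constants independent of $X$.*
3. *$\kappa(X)$ is the maximum of $|D|_\diamond$ over $\|E\|_\infty\le1$, where $(x,y,D)$ minimizes $\sum_qX_q\big(A(x,y,D)-E\big)_q^2$.*

*Proof.* We have $\exp(Az^*/\gamma)=\hat X\odot\exp(r/\gamma)$. Let $\psi(t)=(e^t-1)/t>0$, with $\psi(0)=1$. Then $\nabla J(z^*)=0$ is exactly (3.2) with
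$$
W_q=X_q\,e^{E_q/\gamma}\,\psi(r_q/\gamma).
$$
Lemma 2.1 gives part 1, since there are finitely many sets $B$ and each $Ah^B$ is linear in $E$. Part 2 follows from part 1 and the formula for $W$. The same formula shows that $W\to X$ as $E\to0$. By (3.2), $Ah$ is the $W$-orthogonal projection of $E$ onto the range of $A$. This projection is continuous in $W$, which proves part 3. ∎

**Remark 3.2.** Rescaling each $\hat X^l$ to mass one shifts $u^l$ and multiplies the weights by factors between $e^{-\|E\|_\infty/\gamma}$ and $e^{\|E\|_\infty/\gamma}$. All our results therefore hold with or without this rescaling.

If all plans have the same marginals, then $X^1=\dots=X^K$. The normal equation for $D$ in part 3 then gives $D=-\frac1K\sum_lE^l$ modulo $\mathcal V$, so $\kappa(X)=1$. Large condition numbers can only come from differences between the marginals.

## 4. Upper Bounds Uniform in the Marginals

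In this section, we bound the solutions $h^B$ of Lemma 2.1 in two ways, by eliminating either the cost or the potentials.

**Proposition 4.1.** *For all $C$, $\gamma$, $\varepsilon$ and $K\ge2$,*
$$
\Lambda_K(C,\varepsilon)\le\min\big\{4^{Kn},(2n)^{n^2/2}\big\},\qquad \Lambda_2(C,\varepsilon)\le2n .
$$

*Proof.* By (3.2) and Lemma 2.1, it suffices to bound $|D|_\diamond$ for $h^B=(x,y,D)$ when $\|E\|_\infty\le1$. The maximality of $B$ means that
$$
(Ah')_q=0\ \text{ for all }q\in B\quad\Longrightarrow\quad Ah'=0. \tag{4.1}
$$

**Step 1: Eliminating the cost.** By (2.1), assume $x^1=y^1=0$ and $y^l_0=0$ for all $l$. This leaves $N=(K-1)(2n-1)$ unknown potentials. By (4.1), every cell $(i,j)$ occurs in some triple $(m,i,j)\in B$. Fix one such triple for each cell, and subtract its equation from the others at that cell:
$$
x^l_i+y^l_j-x^m_i-y^m_j=E_{lij}-E_{mij}. \tag{4.2}
$$
A solution of the homogeneous system extends to an element of $\ker A$ by (4.1), and the normalization forces this element to vanish. So (4.2) contains $N$ independent equations.

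Their matrix is integral, its rows have Euclidean norm at most $2$, and the right-hand sides have modulus at most $2$. By Cramer's rule and Hadamard's inequality, every potential has modulus at most $N2^N$. Hence
$$
|D|_\diamond\le\|D\|_\infty\le(2N+1)2^N\le4^{Kn},
$$
where we used $2N+1\le4nK\le2^{2n+K-1}$.

**Step 2: Two observations.** For $K=2$, the equations (4.2) give $|x^2_i+y^2_j|\le2$ on the edges of a bipartite graph on the rows and columns. Full column rank makes this graph connected. Alternating sums along paths give $|x_i^2+y_j^2|\le2(2n-1)$ for all $i,j$. Each $D_{ij}$ is within $1$ of either $0$ or $x_i^2+y_j^2$. Therefore
$$
|D|_\diamond\le\big\|D-\tfrac12(x^2\oplus y^2)\big\|_\infty\le2n .
$$

**Step 3: Eliminating the potentials.** Normalize instead by $D_{i0}=D_{0j}=0$, leaving $N'=(n-1)^2$ unknown entries. Let $B_l$ be the bipartite graph $\{(i,j):(l,i,j)\in B\}$. Along each cycle of $B_l$, the alternating sums of $D$ and $-E^l$ agree. Each such sum has at most $2n$ terms.

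A matrix satisfying the homogeneous cycle equations has the form $x^l\oplus y^l$ on every $B_l$. By (4.1) it lies in $\mathcal V$, so it vanishes under our normalization. We can thus select $N'$ independent cycle equations. As in Step 1,
$$
\|D\|_\infty\le N'\cdot2n\cdot(2n)^{(N'-1)/2}\le(2n)^{n^2/2}. \qquad∎
$$

## 5. A Covering Process and Lower Bounds for Every Cost

In this section, we construct marginals whose entries lie on widely separated scales. The estimator then fits the entries in decreasing order of mass. A cost entry fitted from one observation fixes a potential in another, and that potential fixes further cost entries. We arrange this propagation so that errors are added repeatedly.

### 5.1. The Process and Its Realization

Assign to each observation some *private* rows and columns. Each nonzero row or column is private to at most one observation, and row $0$ and column $0$ are not private.

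Observation $l$ keeps an ordered list $R_l$ of rows and an ordered list $S_l$ of columns. Initially, $R_l$ consists of its private rows in a prescribed order, followed by row $0$. The list $S_l$ is formed in the same way. Observation $l$ *covers* the cells of $R_l\times S_l$. A triple $(l,i,j)$ is *initial* if $l$ covers $(i,j)$ at the start.

A *row move* appends to $R_l$ a row $i\notin R_l$ that is private to another observation.

- Its *pivot* is the triple $(l,i,j^*)$, where $j^*$ is the first column in $S_l$ such that $(i,j^*)$ was covered by some observation before the move.
- Its *covering triples* are the triples $(l,i,j)$ for which the move covers $(i,j)$ for the first time.

Since $(i,0)$ is covered from the start, $j^*$ exists and belongs to the initial list. Column moves are defined symmetrically. A *schedule* consists of initial lists and a finite sequence of moves.

**Lemma 5.1.** *For every schedule, $C$ and $\gamma$, there are designs $X(\tau)$, $0<\tau<1$, with the following property. For every cell $(i,j)$ covered by the schedule and every $E$, the limit*
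$$
L_{ij}(E)=\lim_{\tau\to0}\Delta[i,0;j,0]\big(D(X(\tau),E)\big)
$$
*exists and is linear in $E$.*

*If $E$ vanishes on the initial triples, the limits are computed as follows. Set $L_{ij}=0$ on the initially covered cells, and $x^l_i=y^l_j=0$ on the initial lists. At a row move, set*
$$
x^l_i=L_{ij^*}+E_{lij^*},\qquad L_{ij}=x^l_i+y^l_j-E_{lij}\quad\text{for each newly covered cell }(i,j). \tag{5.1}
$$
*Column moves are symmetric.*

*Proof.* **Step 1: The design.** Suppose there are $m$ moves. In observation $l$, give row $i$ an exponent $\alpha^l_i$ and column $j$ an exponent $\beta^l_j$ as follows. The entries of each initial list get $0,1,2,\dots$ in order. The entry appended at move $s$ gets $3^sn$. Entries that are never listed get $3^{m+1}n$. Put $e_{lij}=\alpha^l_i+\beta^l_j$ and
$$
X(\tau)_{lij}=\tau^{e_{lij}}\,e^{-C_{ij}/\gamma}/Z_l(\tau),
$$
where $Z_l(\tau)$ normalizes the mass to one. This is a design for $C$. Each observation has a triple of exponent zero, so $Z_l(\tau)$ has a positive limit. By Proposition 3.1, for fixed $E$ the residual $r$ stays bounded and $W_q$ has exact order $\tau^{e_q}$ as $\tau\to0$.

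Give the initial triples *stage* $0$. Give $(l,i,j)$ stage $s$ if $(i,j)$ enters $R_l\times S_l$ at move $s$, and stage $m+1$ if it never enters. Exponents at stage $0$ are below $2n$. At stage $s\in[m]$ they lie in $[3^sn,\,4\cdot3^{s-1}n]$, and at stage $m+1$ they are at least $3^{m+1}n$. So exponents increase strictly with the stage. Within the stage of a row move, they increase strictly along $S_l$.

**Step 2: Vanishing residuals.** By (3.2), $\sum_qW_qr_q(Ah')_q=0$ for every $h'$. Consequently, $r_q\to0$ whenever $q$ is the unique triple of least exponent in the support of some $Ah'$. We apply this in three cases. Unspecified entries of $h'$ are zero.

- Let $q=(l,i,j)$ be a covering triple, or an initial triple with $(i,j)\ne(0,0)$. Take $D'_{ij}=1$. All other triples at this cell have a later stage.
- Let $q=(l,0,0)$. Take $x'^{\,l}_0=1$, and $D'_{0j}=1$ for the private columns $j$ of $l$. Then $q$ is the only initial triple in the support.
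- Let $q=(l,i,j^*)$ be the pivot of a row move. Take $x'^{\,l}_i=1$, and $D'_{ij}=1$ on the cells newly covered by this move. The support has no triple of an earlier stage. Its triples of the current stage are the $(l,i,j)$ with $j\in S_l$ and $(i,j)$ previously covered. The pivot comes first among them. Column moves are symmetric.

Thus $r_q\to0$ on all initial triples, pivots and covering triples.

**Step 3: The limit.** The arrays $A(z^*-z^0)$ are bounded. Each limit point has the form $Ah$ with $h=(x,y,D)$, and it agrees with $E$ on the triples of Step 2. Use the $\theta_l$ in (2.1) to make all $y^l_0$ zero. Then use $f$ and $g$ to make $x^1_0$ zero, together with the potentials of each observation at its private rows and columns.

The triple $(1,0,0)$ now determines $D_{00}$, and $(l,0,0)$ determines $x^l_0$. The other initial triples determine $D$ on the initially covered cells. At each move, the pivot determines the new potential, and the covering triples determine the new entries of $D$. All these values are linear in $E$ and independent of the limit point.

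If $E$ vanishes on the initial triples, all initial values are zero. Then $\Delta[i,0;j,0](D)=D_{ij}$ on covered cells, and the substitutions are those in (5.1). ∎

We call $L_{ij}=L(i,j)$ the *value* of the cell. If $\|E\|_\infty\le\varepsilon$, then $\Lambda_K(C,\varepsilon)\ge|L_{ij}(E)|/(4\varepsilon)$.

### 5.2. Two Observations

**Theorem 5.2.** *For every $C$, $\gamma$ and $\varepsilon$, we have $n-\frac32\le\Lambda_2(C,\varepsilon)\le2n$.*

*Proof.* The upper bound is in Proposition 4.1. For the lower bound, start from $R_1=S_2=(n-1,\dots,1,0)$ and $S_1=R_2=(0)$. For $t=1,\dots,n-1$, append row $t$ to $R_2$ and then column $t$ to $S_1$. The first of these moves has pivot $(2,t,t-1)$ and newly covers the cells $(t,j)$ with $j\ge t$. The second has pivot $(1,t,t)$ and newly covers the cells $(i,t)$ with $i>t$.

Let $E$ be $\varepsilon$ on the pivots, $-\varepsilon$ on the covering triples, and zero elsewhere. By (5.1),
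$$
L_{tt}=L_{t,t-1}+2\varepsilon,\qquad L_{t+1,t}=L_{tt}+2\varepsilon .
$$
Hence $L_{n-1,n-1}=(4n-6)\varepsilon$. ∎

### 5.3. Three or More Observations

Fix $3\le k\le\min\{K,n-1\}$, and let $G=\lfloor(n-1)/k\rfloor$. Each *label* $a\in[k]$ is an observation with private rows $i_{a,t}$ and private columns $j_{a,t}$, for $t\in[G]$. We call $t$ the *generation*, and we order the private entries of each list by decreasing generation. Observations $l>k$ have no private entries and receive no moves.

The first move will be a row move, so its pivot lies in column $0$. Let $E$ be $\varepsilon$ at this pivot and zero elsewhere. By (5.1), all values are nonnegative.

The schedule is organized in rounds. In round $t$, "row $a$ to $l$" means appending $i_{a,t}$ to $R_l$, and "column $b$ to $l$" means appending $j_{b,t}$ to $S_l$. We write $\langle a,b\rangle_t$ for the cell $(i_{a,t},j_{b,t})$, and omit $t$ when it is clear.

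Let $\mathcal I$ be a set of ordered pairs of distinct labels. Round $t$ *starts from* $\mathcal I$ if the moves made so far with entries of generation at least $t$ are exactly "row $a$ to $b$" for $(a,b)\in\mathcal I$.

**Lemma 5.3.** *Suppose that no entry of generation greater than $t$ has been moved.*

1. *If $\langle a,b\rangle_t$ is first covered by an observation $l\notin\{a,b\}$, then*
$$
L\langle a,b\rangle_t=L\langle a,l\rangle_t+L\langle l,b\rangle_t. \tag{5.2}
$$
2. *Suppose $t<G$ and $\langle a,b\rangle_t$ is covered for all $(a,b)\in\mathcal I$. Then the schedule can be extended so that round $t+1$ starts from $\mathcal I$, with $L\langle a,b\rangle_{t+1}=L\langle a,b\rangle_t$ for all $(a,b)\in\mathcal I$.*

*Proof.* Consider a row $i$ appended to $R_l$ at a time when no column of generation greater than $t$ has been moved. The cells $(i,j_{l,t'})$ with $t'>t$ are uncovered before this move. By the order of $S_l$, the cell $(i,j_{l,t})$ is either uncovered or the cell of the pivot. In both cases (5.1) gives
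$$
x^l_i=L(i,j_{l,t'})\qquad\text{for all }t'\ge t. \tag{5.3}
$$
The symmetric statement holds for columns. Together with (5.1), these identities prove part 1.

For part 2, first append $j_{b,t}$ to $S_a$ for every $(a,b)\in\mathcal I$, unless it is already there. The column version of (5.3) gives $L(i_{a,t+1},j_{b,t})=L\langle a,b\rangle_t$. Next append $i_{a,t+1}$ to $R_b$ for every $(a,b)\in\mathcal I$. No column of generation greater than $t$ has been moved, so (5.3) gives $L\langle a,b\rangle_{t+1}=L(i_{a,t+1},j_{b,t})$. ∎

Part 1 lets us add errors within a round. Part 2 carries them to fresh rows and columns without using new observations. To perform many additions in one round, we must keep the cells needed later from being covered too early.

A *chain* with $N$ blocks is a sequence of labels $v_1,\dots,v_{3N+2}$ whose *blocks* $Q_s=(v_{3s-2},\dots,v_{3s+2})$, $s\in[N]$, satisfy two conditions.

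- **(C1)** Each block has five distinct labels. Consecutive blocks share exactly two labels, and any other two blocks share at most one.
- **(C2)** If each pair among three distinct labels lies in some block, then all three lie in one block.

**Lemma 5.4.** *There are absolute constants $c_0,k_0$ such that, for $k\ge k_0$, there is a chain with labels in $[k]$ and at least $k^2e^{-c_0\sqrt{\log k}}$ blocks.*

Chains of this kind were constructed for graph bootstrap percolation by Balogh, Kronenberg, Pokrovskiy and Szabó [1]. Appendix A proves the form needed here, following the dilation chains of Fabian, Morris and Szabó [13].

We can now prove the main theorem.

**Theorem 5.5.** *There is an absolute constant $c$ with the following property. Let $n\ge7$, $K\ge3$, $k=\min\{K,n-1\}$ and*
$$
\lambda=\tfrac14\max\Big\{F_{\lceil n/3\rceil},\ \exp\big(nk\,e^{-c\sqrt{\log k}}\big)\Big\}.
$$
*Then, for every $C$, $\gamma$ and $\varepsilon$,*
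$$
\lambda\le\Lambda_K(C,\varepsilon)\le\min\big\{4^{Kn},(2n)^{n^2/2}\big\}.
$$
*The lower bound holds even if $E$ is allowed only one nonzero entry.*

*Proof.* The upper bound is in Proposition 4.1.

**Step 1: Three labels.** Use only three labels, so that $G=\lfloor(n-1)/3\rfloor$. Suppose a round starts from $\{(a,b),(b,d)\}$, with $a,b,d$ distinct and values $p$ and $p'$ at these two cells. Move column $d$ to $b$, then column $b$ to $a$, then row $d$ to $a$. The cell $\langle a,d\rangle$ is first covered by $b$, and $\langle d,b\rangle$ is first covered by $a$. By (5.2),
$$
L\langle a,d\rangle=p+p',\qquad L\langle d,b\rangle\ge p .
$$
Start the next round from $\{(a,d),(d,b)\}$ by Lemma 5.3.

The opening moves "row $1$ to $2$" and "row $2$ to $3$" start round $1$ with $(p,p')=(\varepsilon,0)$. After $G$ rounds, some value is at least $F_{G+1}\varepsilon=F_{\lceil n/3\rceil}\varepsilon$.

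**Step 2: One block doubles a value.** Now use all $k$ labels. For a block $(a,b,d,a',b')$, make the following moves in order.

| Phase | Observation | Rows moved to it | Columns moved to it | Target cells |
|---|---|---|---|---|
| 1 | $b$ | $a$ | $d$ | $\langle a,d\rangle$ |
| 2 | $a$ | $a',d$ | $b,d$ | $\langle a',d\rangle,\ \langle d,b\rangle$ |
| 3 | $b$ | $d$ | $b'$ | $\langle d,b'\rangle$ |
| 4 | $d$ | $a'$ | $b'$ | $\langle a',b'\rangle$ |

Assume the following two conditions.

- **(i)** No earlier move of the current generation involves two labels of the block, except possibly "row $a$ to $b$", which is then not repeated.
- **(ii)** No observation outside the block covers a target cell so far.

Under these conditions, the table shows that each target is first covered by the observation in its line. Indeed, within the block:

- after phase 1, column $d$ is listed only by $b$ and $d$, and row $a$ only by $a$ and $b$;
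- after phase 2, row $a'$ is listed only by $a$ and $a'$, and row $d$ only by $a$ and $d$, while $a'$ and $d$ list only their own columns;
- after phase 3, column $b'$ is listed only by $b$ and $b'$, where $b'$ lists only its own row and $b$ does not list row $a'$.

By (5.2) and nonnegativity,
$$
L\langle a',d\rangle\ge L\langle a,d\rangle\ge L\langle a,b\rangle,\qquad
L\langle d,b'\rangle\ge L\langle d,b\rangle\ge L\langle a,b\rangle .
$$
Therefore
$$
L\langle a',b'\rangle=L\langle a',d\rangle+L\langle d,b'\rangle\ge2L\langle a,b\rangle .
$$

**Step 3: Running along a chain.** Suppose a round starts from $\{(v_1,v_2)\}$, and process the blocks $Q_1,\dots,Q_N$ of a chain in order. We verify (i) and (ii) at $Q_s$.

Every move involves two labels of the block being processed, and never its last pair $\{a',b'\}$. By (C1), the only pair that $Q_s$ shares with an earlier block is the last pair of $Q_{s-1}$. This gives (i).

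Suppose that some $l\notin Q_s$ covers a target $\langle w,w'\rangle$. Then $\{w,l\}$ and $\{w',l\}$ lie in blocks before $Q_s$. By (C2), some block contains $w,w',l$. No target uses the first pair of $Q_s$, so (C1) forces this block to be $Q_{s+1}$. But then $Q_{s+1}$ shares $\{w,l\}$ with a block before $Q_s$, contradicting (C1). This gives (ii).

One round therefore multiplies the value by at least $2^N$. Start the next round from the last pair of the chain by Lemma 5.3, and permute the labels of the chain so that it begins with this pair. With the opening move "row $v_1$ to $v_2$", we reach a value of at least $2^{NG}\varepsilon$.

**Step 4: Conclusion.** We have $G\ge n/(2k)$. For $k\ge k_0$, Lemma 5.4 gives $NG\ge\frac12nk\,e^{-c_0\sqrt{\log k}}$. For $3\le k<k_0$, use Step 1 and $F_{\lceil n/3\rceil}\ge2^{n/9}$. A sufficiently large $c$ covers both cases. ∎

The noise need not be chosen adversarially.

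**Corollary 5.6.** *In the setting of Theorem 5.5, let $E$ have independent $N(0,\delta^2)$ entries. For every $C$, $\gamma$ and $\delta>0$, there is a design $X$ such that*
$$
\mathbb P\big(|D(X,E)|_\diamond>\lambda\delta/2\big)\ge0.6 .
$$
*For every design, the average of the separate estimates has expected error $O\big(\delta\sqrt{\log n/K}\big)$.*

*Proof.* The proof of Theorem 5.5 gives a linear form $L_{ij}$ with one coefficient at least $4\lambda$. So $L_{ij}(E)$ is a centered Gaussian with standard deviation at least $4\lambda\delta$. Its modulus exceeds $2\lambda\delta$ with probability greater than $0.61$. The convergence in Lemma 5.1 holds for every $E$, so Fatou's lemma gives the first claim for $X(\tau)$ with small $\tau$. The error of the average is at most $\|\frac1K\sum_lE^l\|_\infty$, the largest modulus of $n^2$ Gaussians of variance $\delta^2/K$. ∎

**Remark 5.7.** Suppose the fitted cost is restricted to an affine space containing $C$, in which the entries of some $m\times m$ block can be prescribed freely. Symmetric matrices with zero diagonal are an example, with $m=\lfloor n/2\rfloor$. Then the lower bounds of this section hold with $m$ in place of $n$. Indeed, Proposition 3.1 applies to the restriction of $A$, and we run the schedule inside the block. The directions $h'$ in Lemma 5.1 can be made feasible by changing $D'$ outside the block, where all triples belong to the last stage.

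## 6. Dependence on the Smallest Entry of the Plans

The designs of Section 5 have extremely small entries. In this section, we determine how large the condition number can be in terms of $\rho(X)=\min_qX_q$.

**Theorem 6.1.**

1. *Every design satisfies $\kappa(X)\le\frac12\rho(X)^{-1/2}$.*
2. *Let $n\ge4$ and $K=4n-10$, and let $C$ be any cost with $\max C-\min C\le\gamma\omega$. There is a design for $C$ with*
$$
\kappa(X)\ \ge\ \tfrac18F_{n-1}\ \ge\ 2^{-21}e^{-5\omega/2}\,n^{-2}\,\rho(X)^{-1/2}.
$$

By part 1, the designs in part 2 have $n=O(\log(1/\rho))$. For bounded $\omega$, part 1 is thus sharp up to a factor $O(\log^2(1/\rho))$.

*Proof.* By Proposition 3.1, we may work with the least-squares solution $h=(x,y,D)$ for the weights $X$, with $\|E\|_\infty\le1$.

**Step 1: The upper bound.** Each slice $(Ah)^l$ has four entries whose alternating sum has modulus $4|D|_\diamond$. Their squares sum to at least $4|D|_\diamond^2$. Since $Ah$ is an orthogonal projection of $E$,
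$$
4K\rho(X)\,|D|_\diamond^2\le\sum_qX_q(Ah)_q^2\le\sum_qX_qE_q^2\le K .
$$

**Step 2: A recurrence of cross differences.** Let $m=n-1$. We attach to each observation $l$ a cross difference $\Delta_l$ and a level $s(l)\in[m]$. Each level $s\in\{1,2\}$ has the single cross difference $\Delta[s,0;s,0]$. Each level $s\ge3$ has four:
$$
\Delta[s-2,0;s,s-2],\quad\Delta[s,s-1;s-1,0],\quad\Delta[s-2,0;s-1,0],\quad\Delta[s,s-2;s,s-1].
$$
There are $4n-10$ in total. Write $d_s=\Delta[s,0;s,0]$. The sum of the four forms with signs $+,+,-,+$ is $d_s-d_{s-1}-d_{s-2}$, as one checks on matrices with zero row $0$ and column $0$. Solving this recurrence gives
$$
d_m=\sum_lc_l\Delta_l,\qquad|c_l|\le F_{m-s(l)+1}\le F_m/F_{s(l)}. \tag{6.1}
$$

Define $D^0_{ss}=F_s$ for $s\in[m]$. For $3\le s\le m$, define $D^0_{s-2,s}=F_{s-2}$ and $D^0_{s,s-1}=F_{s-1}$. All other entries of $D^0$ are zero. Then $\Delta_l(D^0)$ is $1$ at levels $1$ and $2$, and $0$ at all other levels. Also $d_m(D^0)=F_m$ and $0\le D^0_{ij}\le F_{\min\{i,j\}}$.

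**Step 3: The design and a comparison point.** Put $\eta=2^{-16}e^{-2\omega}n^{-2}$ and $\tau=\eta/F_m$. For an observation with $\Delta_l=\Delta[i,i';j,j']$ and level $s$, define $a,b\in\mathbb R^n$ by
$$
a_{i'}=b_{j'}=1,\qquad a_i=b_j=1/F_s,
$$
with all other entries equal to $\tau$. Let $X^l_{pp'}$ be proportional to $a_pb_{p'}e^{-C_{pp'}/\gamma}$, with total mass one. The entries of $a$, and those of $b$, sum to a number in $[1,3]$. Hence
$$
\tfrac19e^{-\omega}a_pb_{p'}\le X^l_{pp'}\le e^{\omega}a_pb_{p'}. \tag{6.2}
$$
Let $E^l$ equal $-\Delta_l(D^0)$ at $(i,j)$ and zero elsewhere. Then $\|E\|_\infty=1$.

Complete $D^0$ to a point $h^0$ by $x^l_p=D^0_{pj'}$ and $y^l_{p'}=D^0_{i'p'}-D^0_{i'j'}$. Then
$$
(Ah^0)_{lpp'}=-\Delta[p,i';p',j'](D^0).
$$
In slice $l$, the residual $Ah^0-E$ vanishes on row $i'$, on column $j'$ and at $(i,j)$. It has modulus at most $2F_s$ on row $i$ and column $j$, because $i,i',j,j'\le s$. Elsewhere its modulus is at most $2F_m$. Using $\sum_{s\le m}F_s\le3F_m$, the optimal residual $r=Ah-E$ satisfies
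$$
\sum_qX_qr_q^2\le e^\omega\sum_l\big(8n\tau F_{s(l)}+4n^2\tau^2F_m^2\big)\le e^\omega\big(96n\eta+16n^3\eta^2\big)\le112\,e^\omega n\eta .
$$

**Step 4: The lower bound.** By the choice of $E$, we have $\Delta_l(r^l)=-\Delta_l(D-D^0)$. By (6.2), the four cells of $\Delta_l$ have weight at least $e^{-\omega}/(9F_{s(l)}^2)$ in $X^l$. Therefore
$$
\sum_l\frac{\Delta_l(D-D^0)^2}{F_{s(l)}^2}\le36\,e^\omega\sum_qX_qr_q^2\le4032\,e^{2\omega}n\eta .
$$
By (6.1), the Cauchy–Schwarz inequality and $K\le4n$,
$$
|d_m(D-D^0)|\le F_m\sqrt{16128\,e^{2\omega}n^2\eta}\le F_m/2 .
$$
Thus $d_m(D)\ge F_m/2$ and $\kappa(X)\ge F_m/8$. Finally, (6.2) gives
$$
\rho(X)^{-1/2}\le3e^{\omega/2}/\tau=3\cdot2^{16}e^{5\omega/2}n^2F_m,
$$
which proves the second inequality. ∎

## 7. Conclusion and Future Work

The dimension-free stability of single-observation IOT does not survive pooling. For every true cost, the worst-case amplification of M-IOT is linear in $n$ with two observations and exponential with three or more. A lower bound $\rho$ on the entries of the plans limits the condition number to order $\rho^{-1/2}$, and no smaller power of $1/\rho$ suffices. These are worst-case statements about relative errors. They are consistent with the favorable experiments in [2], which use moderate marginals, and they do not address multinomial sampling error.

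For fixed $K\ge3$, our bounds on $\log\Lambda_K$ match up to constants. For growing $k=\min\{K,n-1\}$, they differ by a factor $e^{O(\sqrt{\log k})}$, and we have not determined whether this loss is real. Two further problems are the exact exponential rate for $K=3$ and the sharp dependence on $\rho$ when $K$ is fixed.

## Appendix A. Construction of Long Chains

*Proof of Lemma 5.4.* For large $k$, choose a prime $p\in[k/32,k/16]$, and let $m=\lfloor(p-1)/4\rfloor$.

**Step 1: Behrend's set [4].** Let $w=\lceil\sqrt{\log m}\rceil$ and $b=\lfloor m^{1/w}/4\rfloor$. Consider the positive integers with at most $w$ digits in base $4b$, all digits being below $b$. Group them by the sum of their squared digits, and let $T$ be a largest group. Then $T\subseteq[m]$ and
$$
|T|\ge\frac{b^w-1}{wb^2}\ge m\,e^{-O(\sqrt{\log m})}.
$$
For $t_1,t_2,t_3\in T$ and positive integers $d_1,d_2$ with $d_1+d_2\le4$,
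$$
d_1t_1+d_2t_2\equiv(d_1+d_2)t_3\pmod p\quad\Longrightarrow\quad t_1=t_2=t_3. \tag{A.1}
$$
Indeed, both sides are below $p$ and involve no carries. So the equation holds for the digit vectors, which lie on one sphere, and strict convexity applies.

**Step 2: The sequence.** For each $t\in T$, form the *segment*
$$
(s\bmod13,\ st\bmod p),\qquad s=0,\dots,p-1.
$$
Its terms are distinct. Concatenate the segments, and put $12$ *fresh* labels between consecutive ones, using each fresh label only once. Any $13$ consecutive terms meet at most one segment, so they are distinct. At most $13p+12|T|\le16p\le k$ labels are used. After dropping at most two terms, we obtain at least $(p|T|-4)/3$ blocks, as required.

**Step 3: Condition (C1).** It suffices to show that a pair of labels occurs at distance at most $4$ in at most one pair of positions. This is clear if one label is fresh. Otherwise both occurrences lie in one segment. The first coordinates then determine the signed distance $d$. The difference of the second coordinates determines $dt$ modulo $p$, and hence the segment $t$. The positions are then unique.

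**Step 4: Condition (C2).** Take three labels, each pair of which lies in a block. We show that the three pairs are realized on just three positions. The block containing the outer two positions then contains the middle one.

If two labels are fresh, the occurrences of the third near each of them are at distance at most $12$, so they coincide.

If exactly one label is fresh, the other two occur within distance $4$ of it, in one segment and on the same side. They are then within distance $4$ of each other, and the uniqueness in Step 3 applies.

If no label is fresh, let $d_1,d_2,d_3$ be the signed distances around the triangle, and $t_1,t_2,t_3$ the corresponding segments. Then $\sum_id_i\equiv0\pmod{13}$ and $\sum_id_it_i\equiv0\pmod p$. Since $1\le|d_i|\le4$, we get $\sum_id_i=0$. Now (A.1) shows that the three segments coincide. The terms of a segment are distinct, so only three positions are involved. ∎
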